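\documentclass{amsart}
\usepackage[a4paper,left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lor}{\mathbb{R}^{1,d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\mathrm{d}}
\renewcommand{\aa}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\hh}{\bm{h}}
\newcommand{\pp}{\bm{p}}
\newcommand{\qq}{\bm{q}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ww}{\bm{w}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Optimality of hydra]{Optimality of hydra: An elementary proof for strain-minimizing hyperbolic embedding}
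\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Keller-Ressel and Nargang that the embedding method hydra attains the global minimum of hyperbolic strain. Earlier proofs combine Sylvester's law of inertia, the Hoffman--Wielandt inequality and Perron's theorem. The proof given here invokes none of these results. Starting from the eigendecomposition computed by the method, it picks one test vector for each discarded eigenvalue by counting linear equations, and then expands a square. Exact recovery of hyperbolic point configurations follows, and the case of equality identifies all minimizers.
\end{abstract}

\maketitle

\section{Introduction}

Spectral methods are among the fastest ways to place network- or distance-based data in hyperbolic space. They apply the hyperbolic cosine to the given dissimilarities and read off coordinates from a few eigenvectors of the resulting matrix \cite{wilson, desa, hydra, tabaghi}. For their method \texttt{hydra}, Keller-Ressel and Nargang \cite{hydra} proved that these coordinates solve a non-convex least-squares problem, the minimization of \emph{strain}, to global optimality. From this main theorem they deduced that data of hyperbolic origin are reconstructed without error.
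However, the proofs of optimality known to us all pass the essential step to the Hoffman--Wielandt inequality, which is itself the solution of a non-convex problem over the orthogonal group. Here, we prove both results directly and for all inputs. Apart from the eigendecomposition that defines the method, the only tool needed for optimality is that $k-1$ homogeneous linear equations in $k$ unknowns have a non-zero solution.

\section{Embeddings into Hyperbolic Space}

\subsection{The hyperboloid and the Poincar\'e ball}
We use the notation of \cite{hydra}; see \cite{ratcliffe} for background. Write $\xx = (x_1, \tilde\xx)$ for a point of $\RR \times \RR^d$. \emph{Lorentz space} $\Lor$ is this vector space with the product
\[\xx \circ \yy = x_1 y_1 - \tilde\xx^\top \tilde\yy,\]
and $\Lor_+$ is the half-space $x_1 > 0$. For $\kappa > 0$, hyperbolic space of curvature $-\kappa$ is the metric space
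\[\cH_d = \{\xx \in \Lor_+ : \xx \circ \xx = 1\}, \qquad \dist_H^\kappa(\xx,\yy) = \frac{1}{\sqrt{\kappa}} \arcosh(\xx \circ \yy).\]
In particular, $\xx \circ \yy \ge 1$ on $\cH_d$, with equality only for $\xx = \yy$. The map $\xi(\xx) = \tilde\xx/(1+x_1)$ is a bijection from $\cH_d$ to the open unit ball $\cB_d$ of $\RR^d$. The \emph{Poincar\'e ball} is $\cB_d$ with the distance $\dist_B^\kappa$ that makes $\xi$ an isometry. A pair $(r,\uu)$, with $0 \le r < 1$ and $|\uu| = 1$, stands for the point $r\uu \in \cB_d$.

\subsection{Embedding of distances}
Let $D = [d_{ij}]$ be a symmetric $n \times n$ matrix of non-negative dissimilarities with zero diagonal, and set
\[A = [a_{ij}] = [\cosh(\sqrt{\kappa}\, d_{ij})].\]
Points of $\cH_d$ have the distances $d_{ij}$ precisely when they have the Lorentz products $a_{ij}$. The \emph{strain minimization problem} asks for the best fit to these products within all of Lorentz space:
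\begin{equation}\label{eq:strain}
\min_{\yy_1, \dotsc, \yy_n \in \Lor} \; \sum_{i,j=1}^n (a_{ij} - \yy_i \circ \yy_j)^2.
\end{equation}
We call $[\yy_i \circ \yy_j]$ the \emph{Gram matrix} of the configuration $\yy_1, \dotsc, \yy_n$.

\subsection{Connection to prior work and innovations}
Two kinds of arguments are relevant to \eqref{eq:strain}.
\begin{itemize}[leftmargin=*]
\item \textbf{Comparison of spectra.} The proof in \cite{hydra} considers the eigenvalues of the Gram matrix $B$ of an arbitrary competing configuration. It restricts their signs by the law of inertia, applies the Hoffman--Wielandt inequality \cite{hw}
\[\norm{A-B}_F^2 \ge \sum_k (\lambda_k(A) - \lambda_k(B))^2\]
for eigenvalues in decreasing order, and minimizes the right-hand side. Positivity of the first coordinate comes from Perron's theorem. A condensed version appears in \cite[Thm.~3.2]{lhydra}, under the assumption that $A$ has at least $d$ negative eigenvalues. Kume, Weigel and Huckemann \cite[\S4.1]{kume} take the same route for curvature of either sign, and Wang \cite{wang} develops a general theory of such reductions to spectra. The arguments in \cite{lhydra, kume} are the shortest we know. They are short because they cite the Hoffman--Wielandt inequality, whose classical proof in turn uses Birkhoff's theorem on doubly stochastic matrices.

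\item \textbf{Dimension counting.} Finding a vector that satisfies a few linear conditions in a span of leading eigenvectors is the device behind the Courant--Fischer theorem and Weyl's inequalities \cite[Ch.~4]{hj}. It also underlies elementary treatments of low-rank approximation, such as \cite{listrang}. Orthonormal systems adapted to nested subspaces occur in Wielandt's minimax principle \cite{wielandt} and in the textbook proof that singular vectors span best-fit subspaces \cite[Ch.~3]{bhk}.
\end{itemize}
Our proof borrows the device of the second group, but none of its theorems. The contribution is to run it from both ends of the spectrum of $A$, directly against the coordinate columns of the competitor. The two resulting families of test vectors are automatically orthogonal to each other, so one square gives the sharp bound. The competitor is never diagonalized. Hence there is no inertia to determine, no pair of spectra to compare, and no remaining minimization over eigenvalues.

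Two auxiliary steps are standard, and we write them out only to be self-contained. Positivity is obtained by taking absolute values, as in the usual proof of Perron's theorem for symmetric matrices. The isometry in the recovery theorem is built from reflections, as in the usual proof of Witt's extension theorem.

\section{A new proof of optimality}

\subsection{The hydra algorithm}
Given $D$, $\kappa > 0$ and a dimension $1 \le d \le n-1$, the method \texttt{hydra}$(D,d,\kappa)$ of \cite{hydra} consists of the following steps, where $t^+ = \max(t,0)$.
\begin{description}[leftmargin=1.5em]
\item[Step A1] Compute the eigenvalues $\lambda_1 \ge \dotsb \ge \lambda_n$ of $A$ and corresponding orthonormal eigenvectors $\qq_1, \dotsc, \qq_n$. Choose the sign of $\qq_1$ so that at least one of its entries is positive.
\item[Step A2] Let $\xx_1, \dotsc, \xx_n$ be the rows of the $n \times (d+1)$ matrix
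\[X = [x_{ij}] = \Big[\sqrt{\lambda_1}\,\qq_1 \quad \sqrt{(-\lambda_{n-d+1})^+}\,\qq_{n-d+1} \quad \dotsm \quad \sqrt{(-\lambda_n)^+}\,\qq_n\Big].\]
\item[Step B1] Set $\uu_i = \tilde\xx_i/|\tilde\xx_i|$, or any unit vector if $\tilde\xx_i = 0$.
\item[Step B2] With $x_{\min} = \min(1, x_{11}, \dotsc, x_{n1})$, set
\[r_i = \sqrt{(x_{i1} - x_{\min})/(x_{i1} + x_{\min})}.\]
\end{description}
The sign of $\qq_1$ and the case $\tilde\xx_i = 0$ are left implicit in \cite{hydra}. The two guarantees below are Theorems~3.1 and~3.2 of that paper. We prove them in Appendix~\ref{app}, where the first is deduced from the second.

\begin{thm}[Exact Recovery]\label{thm:exact}
Suppose that $d_{ij} = \dist_H^\kappa(\aa_i,\aa_j)$ for points $\aa_1, \dotsc, \aa_n \in \cH_d$. Then all $\xx_i$ lie in $\cH_d$, some isometry of $\cH_d$ maps every $\aa_i$ to $\xx_i$, and
\[\dist_B^\kappa\big((r_i,\uu_i),(r_j,\uu_j)\big) = \dist_H^\kappa(\xx_i,\xx_j) = d_{ij} \qquad \text{for all } i,j.\]
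\end{thm}

\begin{thm}[Optimal Approximation]\label{thm:optimal}
For every input $(D,d,\kappa)$, the points $\xx_1, \dotsc, \xx_n$ attain the global minimum in \eqref{eq:strain}. All entries of the first column of $X$ are strictly positive, that is, $\xx_1, \dotsc, \xx_n \in \Lor_+$.
\end{thm}

\subsection{An extension}
The case of equality in our proof shows that, on the level of Gram matrices, there are no other solutions.

\begin{cor}[All Minimizers]\label{cor:all}
A configuration solves \eqref{eq:strain} if and only if it has the same Gram matrix as the output of \texttt{hydra} for some choice of eigenvectors in Step~A1.
\end{cor}

\subsection{Remarks on strain minimization}
Let $D$ be the graph distance matrix of the cycle on four vertices and put $c = \cosh\sqrt{\kappa} > 1$. Then $A$ is circulant with first row $(1,\, c,\, 2c^2-1,\, c)$, and
\[\lambda_1 = 2c^2+2c, \qquad \lambda_2 = 2c^2-2c > 0, \qquad \lambda_3 = \lambda_4 = 2-2c^2 < 0.\]
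This example illustrates two points.
\begin{itemize}[leftmargin=*]
\item \textbf{Rank is not the only obstruction.} Gram matrices have rank at most $d+1$. For $d=3$ this excludes nothing, yet the minimum in \eqref{eq:strain} is $\lambda_2^2 > 0$. This is why the proof treats positive and negative eigenvalues separately.
\item \textbf{The choice of eigenvectors can matter.} For $d=1$, every line in the eigenspace of $\lambda_3 = \lambda_4$ yields a different optimal Gram matrix. Thus Corollary~\ref{cor:all} cannot be sharpened to uniqueness in general.
\end{itemize}

\appendix

\section{Theoretical Results}\label{app}

Let $J = \diag(1,-1,\dotsc,-1)$. If $Y \in \RR^{n \times (d+1)}$ has rows $\yy_1, \dotsc, \yy_n$, then the sum in \eqref{eq:strain} is $\norm{A - YJY^\top}_F^2$. The Frobenius norm comes from the inner product $\langle M, M' \rangle = \sum_{i,j} m_{ij} m'_{ij}$, which satisfies $\langle M, \vv\vv^\top \rangle = \vv^\top M \vv$. In particular, orthonormal vectors $\vv_k$ give orthonormal matrices $\vv_k\vv_k^\top$. Finally, for a unit vector $\vv = \sum_i c_i \qq_i$, the number
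\begin{equation}\label{eq:mean}
\vv^\top A \vv = \sum_i c_i^2 \lambda_i
\end{equation}
is a weighted mean of those $\lambda_i$ for which $c_i \neq 0$.

\subsection{Strain minimization and exact recovery}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
\emph{Positivity.} Let $t_1, \dotsc, t_n$ be the entries of $\qq_1$ and let $\pp$ be the unit vector with entries $|t_i|$. By \eqref{eq:mean},
\[0 \ge \pp^\top A \pp - \lambda_1 = \sum_{i,j} a_{ij} \big(|t_i t_j| - t_i t_j\big).\]
As all $a_{ij} > 0$, no product $t_i t_j$ is negative. By the choice of sign, all $t_i \ge 0$. Then every entry of $A\qq_1 = \lambda_1 \qq_1$ is strictly positive, so $\lambda_1 > 0$ and all $t_i > 0$.

\smallskip
\emph{The error of \texttt{hydra}.} The non-zero eigenvalues discarded in Step~A2 are indexed by the two (possibly empty) intervals
\[P = \{k \ge 2 : \lambda_k > 0\}, \qquad N = \{k \le n-d : \lambda_k < 0\}.\]
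From now on, sums over $k$ run through $P \cup N$. Thus
\begin{equation}\label{eq:residual}
A - XJX^\top = \sum_k \lambda_k \qq_k \qq_k^\top, \qquad \norm{A - XJX^\top}_F^2 = \sum_k \lambda_k^2.
\end{equation}

\smallskip
\emph{The error of a competitor.} Let $Y \in \RR^{n \times (d+1)}$ have columns $\ww_0, \dotsc, \ww_d$, and put $E = A - YJY^\top$, so that
\begin{equation}\label{eq:form}
\vv^\top E \vv = \vv^\top A \vv - (\ww_0^\top \vv)^2 + (\ww_1^\top \vv)^2 + \dotsb + (\ww_d^\top \vv)^2.
\end{equation}
Going upwards through $P$ and downwards through $N$, choose unit vectors
\begin{align*}
\vv_k &\in \spn(\qq_1, \dotsc, \qq_k), & \vv_k &\perp \ww_0,\ \vv_2, \dotsc, \vv_{k-1} && (k \in P),\\
\vv_k &\in \spn(\qq_k, \dotsc, \qq_n), & \vv_k &\perp \ww_1, \dotsc, \ww_d,\ \vv_{k+1}, \dotsc, \vv_{n-d} && (k \in N).
\end{align*}
This is possible, since the first line imposes $k-1$ linear conditions in dimension $k$, and the second imposes $n-k$ conditions in dimension $n-k+1$. The first line involves only eigenvectors with positive eigenvalues and the second only eigenvectors with negative ones. Hence the whole family $(\vv_k)_{k \in P \cup N}$ is orthonormal. By \eqref{eq:form} and \eqref{eq:mean},
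\begin{equation}\label{eq:test}
\begin{aligned}
\vv_k^\top E \vv_k &\ge \vv_k^\top A \vv_k \ge \lambda_k > 0 && (k \in P),\\
\vv_k^\top E \vv_k &\le \vv_k^\top A \vv_k \le \lambda_k < 0 && (k \in N).
\end{aligned}
\end{equation}
In both cases $\lambda_k\, \vv_k^\top E \vv_k \ge \lambda_k^2$, and therefore
\begin{equation}\label{eq:square}
\begin{aligned}
0 \le \Big\Vert E - \sum_k \lambda_k \vv_k \vv_k^\top \Big\Vert_F^2
&= \norm{E}_F^2 - 2 \sum_k \lambda_k\, \vv_k^\top E \vv_k + \sum_k \lambda_k^2\\
&\le \norm{E}_F^2 - \sum_k \lambda_k^2.
\end{aligned}
\end{equation}
By \eqref{eq:residual}, the error of $Y$ is at least that of $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The points $\aa_i$ give the value zero in \eqref{eq:strain}. By Theorem~\ref{thm:optimal} so do the points $\xx_i \in \Lor_+$, which means that $\xx_i \circ \xx_j = a_{ij}$ for all $i,j$. Since $a_{ii} = 1$, we obtain $\xx_i \in \cH_d$ and $\dist_H^\kappa(\xx_i,\xx_j) = d_{ij}$. Moreover, $|\tilde\xx_i|^2 = x_{i1}^2 - 1$ gives $x_{i1} \ge 1$, so $x_{\min} = 1$ and $r_i = |\tilde\xx_i|/(1 + x_{i1})$. Hence $r_i \uu_i = \xi(\xx_i)$, and the distances in $\cB_d$ are as claimed.

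We construct the isometry by induction, starting from the identity. Suppose that an isometry of $\cH_d$ maps $\aa_i$ to $\xx_i$ for all $i < m$, and maps $\aa_m$ to a point $\bb \neq \xx_m$. The vector $\hh = \bb - \xx_m$ satisfies
\[\hh \circ \hh = 2\, \bb \circ \hh = 2 - 2\, \bb \circ \xx_m < 0, \qquad \xx_i \circ \hh = a_{im} - a_{im} = 0 \quad (i < m).\]
So the reflection $S\zz = \zz - 2\frac{\zz \circ \hh}{\hh \circ \hh}\hh$, an involution preserving the Lorentz product, fixes $\xx_1, \dotsc, \xx_{m-1}$ and sends $\bb$ to $\xx_m$. For $\zz \in \cH_d$ we have $S\zz \in \pm\cH_d$, and $S\zz \circ \xx_m = \zz \circ \bb > 0$ rules out the minus sign. Composing with $S$ thus gives an isometry of $\cH_d$ that maps $\aa_i$ to $\xx_i$ for all $i \le m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Sufficiency is Theorem~\ref{thm:optimal}. If $Y$ is optimal, both inequalities in \eqref{eq:square} are equalities. The first gives $E = \sum_k \lambda_k \vv_k \vv_k^\top$. The second, together with \eqref{eq:test}, gives $\vv_k^\top A \vv_k = \lambda_k$ for all $k \in P \cup N$. The eigenvalues entering the mean \eqref{eq:mean} for $\vv_k$ all lie on one side of $\lambda_k$, so they all equal $\lambda_k$. That is, $A\vv_k = \lambda_k \vv_k$. Complete these vectors, within each eigenspace, to an orthonormal basis $\vv_1, \dotsc, \vv_n$ with $A\vv_i = \lambda_i \vv_i$. As $1 \notin P \cup N$, the sign of $\vv_1$ is free, so this basis may be used in Step~A1. By \eqref{eq:residual}, the resulting output has the Gram matrix $A - E = YJY^\top$.
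\end{proof}

\subsection{Comparison to classic multidimensional scaling}
The lower bound \eqref{eq:square} does not use the positivity of the entries of $A$, and it works for any signature. Let $A$ be any real symmetric matrix and let $J$ be diagonal with $p$ entries $+1$ followed by $m$ entries $-1$. Set
\[P = \{k > p : \lambda_k > 0\}, \qquad N = \{k \le n-m : \lambda_k < 0\}.\]
Choose $\vv_k$ in the same span as before, orthogonal to its predecessors and to the first $p$ columns of $Y$ (for $k \in P$) or the last $m$ columns (for $k \in N$). The numbers of conditions are again $k-1$ and $n-k$, so \eqref{eq:test} and \eqref{eq:square} hold unchanged. The bound is attained by deleting the terms indexed by $P \cup N$ from the eigendecomposition of $A$. The signature $(p,m) = (1,d)$ corresponds to \texttt{hydra}. The signature $(d,0)$, applied to $-\tfrac12$ times the doubly centered matrix of squared dissimilarities, gives the familiar strain optimality of classic multidimensional scaling \cite[Ch.~12]{borg}, also for non-Euclidean input.

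\end{document}
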